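\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\rm\theenumi}
\newcommand{\RR}{\mathbb R}
\newcommand{\lin}{\mathcal A}
\newcommand{\CC}{\mathbf C}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\title{Sharp iteration bounds for ellipsoid separation by PDHG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Moursi and Vavasis proved that the infimal displacement vector of the primal-dual hybrid gradient method (PDHG) encodes a hyperplane separating two families of ellipsoids whose convex hulls are at distance $\delta>0$. We determine the worst-case cost of obtaining a separator in this way, for bounded constraint matrices, constant step sizes and a start at the origin. Differences of iterates need $\Theta(\delta^{-4})$ iterations, the iterates themselves $\Theta(\delta^{-4/3})$, and their averages $\Theta(\delta^{-1})$. Curvature changes the exponents. When radii of curvature are bounded below, the three sequences separate permanently after $\Theta(\delta^{-2})$, $\Theta(\delta^{-1})$ and $\Theta(\delta^{-1})$ iterations in the worst case. For permanent separation by differences, the exponent drops from $4$ to $2$ at radius $\delta$, up to logarithmic factors.
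\end{abstract}

\section{Introduction}

On a strongly infeasible problem, the PDHG method of Chambolle and Pock \cite{CP} drifts to infinity, and the drift can serve as a certificate. We study how long it takes for a valid certificate to appear in the ellipsoid separation problem of Jiang, Moursi and Vavasis \cite[Section~6.2]{JMV}. Let $\mathbb B$ be the unit ball of $\RR^d$. Throughout,
\[
\boxed{E_i=\bc_i+A_i\mathbb B\ \ (i\in I)\quad\text{and}\quad E_j'=\bd_j+B_j\mathbb B\ \ (j\in J)\quad\text{are finitely many ellipsoids.}}
\]
The convex hulls of the two families are $P$ and $P'$, and the \emph{gap} $\delta=\dist(P,P')$ is positive. Let $Q=\{(\lambda,p):\|p\|\le\lambda\}$, and let $\CC$ be the product of one copy of $Q$ per ellipsoid. For $x$ with blocks $(\lambda_i,p_i)$ and $(\mu_j,q_j)$, put
\[
g(x)=\sum_i(\lambda_i\bc_i+A_ip_i)+\sum_j(-\mu_j\bd_j+B_jq_j),\qquad
\lin x=\Big(\sum_i\lambda_i,\sum_j\mu_j,g(x)\Big),\qquad b=(1,1,0).
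\]
The system $\lin x=b$, $x\in\CC$ is infeasible. PDHG applied to it, from $(x_0,y_0)=(0,0)$, reads
\begin{equation}\label{pdhg}
x_{k+1}=P_\CC(x_k-\sigma\lin^*y_k),\qquad y_{k+1}=y_k+\tau(\lin(2x_{k+1}-x_k)-b).
\end{equation}
We fix $L\ge3$ and $0<\vartheta<1$, and assume that
\[
\boxed{\|\lin\|\le L,\qquad \sigma,\tau>0,\qquad \sigma\tau\|\lin\|^2=\vartheta^2.}
\]

By \cite[Theorem~6.19]{JMV}, the limit $v_D$ of $y_k-y_{k+1}$, which is the dual part of the infimal displacement vector, encodes a separating hyperplane. Applegate, D\'iaz, Lu and Lubin \cite{ADLL} propose three estimates of this vector: differences, normalized iterates and normalized averages. The last two converge at rate $O(1/k)$, while the best of the first $k$ differences has error $O(k^{-1/2})$ \cite{LRY}. See \cite{PR} for further rates and lower bounds on this error.

The closest work is that of Hough and Vavasis \cite{HV}. They show that, after normalization, an error below a constant times $\delta^2$ suffices for separation. They then replace PDHG by FISTA and obtain $O(\delta^{-2})$ iterations for its residuals and $O(\delta^{-1})$ for a weighted average. For PDHG, their criterion and the rates above give $O(\delta^{-4})$ for the best difference and $O(\delta^{-2})$ for the other two estimates. We know of no earlier lower bounds in terms of $\delta$.

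Call the index from which every term of a sequence yields a separator its \emph{settling time}. Let $\varrho$ be the least radius of curvature in the first family, defined in \eqref{rho}. We prove that the worst-case settling times have the following orders as $\delta\to0$.
\[
\begin{array}{l|ccc}
&\text{differences}&\text{iterates}&\text{averages}\\\hline
\text{arbitrary ellipsoids}&\delta^{-4}&\delta^{-4/3}&\delta^{-1}\\
\varrho\ge\varrho_0,\text{ for fixed }0<\varrho_0\le\frac12&\delta^{-2}&\delta^{-1}&\delta^{-1}
\end{array}
\]
In more detail, our contributions are these.
\begin{enumerate}
\item The first row is sharp even if one stops at the first success and chooses the offset of the hyperplane freely. Three ellipsoids in $\RR^5$ suffice (Theorems~\ref{upper} and~\ref{thin}). Thus the test in \cite{JMV} can be the slowest of the three by a wide margin, although for nondegenerate linear programs it is asymptotically the fastest \cite{ADLL}.
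\item Curvature improves the error of the differences to $O(1/k)$ on an explicit range of $k$, with a constant independent of $\delta$ (Theorem~\ref{fast}). This gives the upper bounds in the second row. Four discs in the plane attain them (Theorem~\ref{large}).
\item Differences settle in $O(\delta^{-2})$ iterations as soon as $\varrho\ge C\delta\log(1/\delta)$ (Corollary~\ref{round}). For discs of radius $c\delta/\log(1/\delta)$, their settling time can still have order $\delta^{-4}$ (Theorem~\ref{small}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{s2} contains the basic estimates and the general upper bounds. Section~\ref{s3} treats curved ellipsoids. The lower bounds are in Sections~\ref{s4} and~\ref{s5}, and one technical proof is in the appendix.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$, $\lesssim$, $\asymp$ depend only on $L$ and $\vartheta$. All results concern $\delta\le\delta_0(L,\vartheta)$. We write $\Delta a_k=a_{k+1}-a_k$, and $w^{(r)}$ is the $r$th coordinate of $w$.

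\section{The PDHG orbit and the infimal displacement vector}\label{s2}

In this section the matrices $A_i,B_j$ may be singular. Set
\[
\boxed{h=\sqrt{\sigma\tau},\qquad G=h\lin,\qquad a=hb,\qquad u_k=(s_k,t_k,w_k)=-\sqrt{\sigma/\tau}\,y_k.}
\]
Then $\|G\|=\vartheta$ and $\vartheta/L\le h\le\vartheta$, and \eqref{pdhg} becomes
\begin{equation}\label{it}
x_{k+1}=P_\CC(x_k+G^*u_k),\qquad u_{k+1}=u_k+a-G(2x_{k+1}-x_k).
\end{equation}
In particular, the ratio $\sigma/\tau$ has no effect. Up to positive factors, the three estimates of $v_D$ are
\[
\Delta u_k,\qquad u_k,\qquad U_k=u_0+\dots+u_k.
\]
Note that $x_1=0$, that every block of $x_2$ is $(h^2,0)$, and that
\begin{equation}\label{sum}
u_k=ka-G\Big(x_k+\sum_{j\le k}x_j\Big).
\end{equation}

\subsection{Static properties}

A vector $(s,t,w)$ \emph{certifies} if $\ip wp<(t-s)/2<\ip w{p'}$ for all $p\in P$, $p'\in P'$. This is the test used in \cite{HV}. The vector \emph{fails} if no hyperplane with normal $w$ strictly separates $P$ and $P'$, in either orientation. This includes the case $w=0$. Our upper bounds assert certification and our lower bounds assert failure.

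The next observations are essentially those of \cite{HV,JMV}. On $\CC$ we have $\|x\|^2\le2(\sum\lambda_i)^2+2(\sum\mu_j)^2\le2\|\lin x\|^2$, so the cone $\lin(\CC)$ is closed. It is generated by the vectors
\begin{equation}\label{gen}
(1,0,p)\quad(p\in P),\qquad (0,1,-p')\quad(p'\in P'),
\end{equation}
each of which equals $\lin x$ for some $x\in\CC$ with $\|x\|\le\sqrt2$. Hence $P,P'\subseteq\sqrt2L\,\mathbb B$. Also $|I|,|J|\le L^2$.

Choose any $\bar x\in\CC$ such that $G\bar x$ is the projection of $a$ onto $G(\CC)$, and set
\[
\boxed{v=a-G\bar x,\qquad\nu=\|v\|.}
\]
By \cite[Lemma~6.8]{JMV}, $v=\sqrt{\sigma/\tau}\,v_D$. Moreau's decomposition gives
\[
G^*v\in-\CC,\qquad\ip v{G\bar x}=0,\qquad\ip av=\nu^2,\qquad\nu\le\sqrt2,\qquad\|\bar x\|\le2.
\]

\begin{lemma}\label{cert}
We have $\delta\lesssim\nu\le\delta$. Moreover, if $G^*u=n+\xi$ with $n\in-\CC$ and $\ip au>2\sqrt2\|\xi\|$, then $u$ certifies.
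\end{lemma}
\begin{proof}
Adding the generators \eqref{gen} of a nearest pair gives $\nu\le h\delta$. Next, take a unit vector $w$ such that $s=-\max_P\ip w\cdot$ and $t=\min_{P'}\ip w\cdot$ have sum $\delta$. Then $u=(s,t,w)$ is polar to $G(\CC)$, so $h\delta=\ip au\le\ip vu\lesssim\nu$.

For the last claim, write $u=(s,t,w)$ and pair it with \eqref{gen}. Both $h(s+\ip wp)$ and $h(t-\ip w{p'})$ are at most $\sqrt2\|\xi\|<h(s+t)/2$.
\end{proof}

\subsection{Dynamic behaviour}

Put $z_k=(x_k,u_k)$ and $M(x,u)=(x+G^*u,Gx+u)$. Since $\vartheta<1$, the norm $\|z\|_M=\ip z{Mz}^{1/2}$ is equivalent to the Euclidean norm. Define $n_k$ and $\gamma_k$ by
\begin{equation}\label{n}
G^*u_k=n_k+\Delta x_k,\qquad\gamma_k=a-Gx_{k+1}=\Delta u_k+G\Delta x_k.
\end{equation}
Then $n_k\in-\CC$, and $n_k\perp x_{k+1}$ block by block. Also $M\Delta z_k=(G^*u_{k+1}-n_k,\gamma_k)$. Expanding squares, we see that any two orbits of \eqref{it} satisfy
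\begin{equation}\label{two}
\|z_k-z_k'\|_M^2-\|z_{k+1}-z_{k+1}'\|_M^2=\|\Delta z_k-\Delta z_k'\|_M^2+2\ip{x_{k+1}-x_{k+1}'}{n_k-n_k'}\ge0.
\end{equation}
We shall use the quantities
\[
\phi_k=-\ip v{Gx_{k+1}}/\nu\ge0,\quad\psi_k=-\ip{\bar x}{n_k}\ge0,\quad R_k=\|\Delta z_k\|_M^2-\nu^2,\quad D_k=R_k-R_{k+1}.
\]
The following lemma is a quantitative form of the Fej\'er monotonicity of the shifted orbit \cite{BM}.

\begin{lemma}\label{energy}
The following hold.
\begin{enumerate}
\item $\|x_k\|+\|u_k-kv\|\lesssim1$, $\ \sum_k\phi_k\le4$ and $\sum_k(\psi_k+k\nu\phi_k)\le2$.
\item $D_k\ge\|\Delta^2z_k\|_M^2+2|\ip{x_{k+1}}{n_{k+1}}|$ and $0\le R_k\le16/(k+1)$.
\item $\|\Delta x_k\|+\|\Delta u_k-v\|+\|\gamma_k-v\|+\phi_k+\psi_k+k\nu\phi_k\lesssim\sqrt{R_k}$.
\item For $k\ge1$, both $\sum_i\lambda_{i,k}$ and $\sum_j\mu_{j,k}$ equal $1+O(\delta+k^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
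The sequence $(\bar x,kv)$ is an orbit, with $n_k'=kG^*v$. For $\tilde z_k=z_k-(\bar x,kv)$ we have $\|\tilde z_0\|_M\le2$ and
\begin{equation}\label{fejer}
\|\tilde z_k\|_M^2-\|\tilde z_{k+1}\|_M^2=\|\Delta\tilde z_k\|_M^2+2\psi_k+2k\nu\phi_k,\qquad\ip{M\Delta\tilde z_k}{(0,v)}=\nu\phi_k.
\end{equation}
Summing these identities gives (i). They also give $R_k=\|\Delta\tilde z_k\|_M^2+2\nu\phi_k$ and $\sum R_k\le4+8\nu\le16$. The bound on $D_k$ is \eqref{two} with $z_k'=z_{k+1}$. Thus $R_k$ is nonincreasing, and (ii) follows.

The left side of the first identity in \eqref{fejer} is at most $4\|\Delta\tilde z_k\|_M$, and $\phi_k\le\|\Delta\tilde z_k\|_M\le\sqrt{R_k}$. This gives (iii). For (iv), read off the first two coordinates of $\gamma_{k-1}$.
\end{proof}

\begin{theorem}\label{upper}
The vector $\Delta u_k$ certifies for all $k\ge C\delta^{-4}$, the vector $u_k$ for all $k\ge C\delta^{-4/3}$, and the vector $U_k$ for all $k\ge C\delta^{-1}$.
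\end{theorem}
\begin{proof}
Using $a=v+G\bar x$, \eqref{n} and Lemma~\ref{energy}, we obtain
\begin{align*}
G^*\Delta u_k&=G^*v+O(\sqrt{R_k}),&\ip a{\Delta u_k}&=\nu^2+O(\sqrt{R_k}),\\
G^*u_k&=n_k+\Delta x_k,&\ip a{u_k}&=k\nu^2+O(\nu)-\psi_k+\ip{\bar x}{\Delta x_k}.
\end{align*}
By Lemma~\ref{cert}, there is a constant $C_0$ such that
\begin{equation}\label{tests}
\Delta u_k\text{ certifies if }\delta^2>C_0\sqrt{R_k},\qquad u_k\text{ certifies if }k\delta^2>C_0(\delta+\sqrt{R_k}).
\end{equation}
The first two claims now follow from $R_k\le16/(k+1)$. Summing the second line gives $G^*U_k\in x_{k+1}-\CC$ and $\ip a{U_k}\ge k^2\nu^2/2-O(k\nu+1)$. Lemma~\ref{cert} yields the third claim.
\end{proof}

The summation at the end parallels the argument for FISTA in \cite[Section~6]{HV}. For finite point sets, averaging a saddle-point method was already known to give order $1/\delta$ \cite{YKC}.

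\section{Specialization to curved ellipsoids}\label{s3}

Let $\varsigma_i>0$ be the least singular value of $A_i$. We set
\begin{equation}\label{rho}
\boxed{\varrho=\min_{i\in I}\frac{\varsigma_i^2}{\|A_i\|},\qquad\Gamma_k=\frac1{\varrho^2}+\frac{k\delta}\varrho,\qquad S_k=\|\gamma_k\|^2-\nu^2.}
\end{equation}
For balls, $\varrho$ is the least radius. Always $\varrho\le\varsigma_i\le L$. Nothing is assumed about the curvature of the second family.

Since $\gamma_k\in a-G(\CC)$ and $\|\Delta z_k\|_M^2=\|\gamma_k\|^2+\|\Delta x_k\|^2-\|G\Delta x_k\|^2$, we have
\begin{equation}\label{RS}
0\le S_k\le R_k\le S_k+\|\Delta x_k\|^2.
\end{equation}
Furthermore, $G\Delta x_{k+1}=-\Delta\gamma_k=-\Delta^2u_k-G\Delta^2x_k$, so Lemma~\ref{energy}(ii) gives
\begin{equation}\label{Gdx}
\|G\Delta x_k\|^2\lesssim D_k.
\end{equation}
The next lemma says that curvature damps the dual motion.

\begin{lemma}\label{damp}
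If $\delta\le\varrho$ and $k\ge C$, then $S_k\lesssim\Gamma_kD_k+(\nu+R_k/\varrho+\sqrt{R_k})\phi_k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We transfer this damping to the primal motion by an equipartition argument, of the kind used for damped wave equations.

\begin{theorem}\label{fast}
If $k\ge2$ and $k\ge C\,\Gamma_k\log k$, then $R_k\lesssim k^{-2}$.
\end{theorem}
\begin{proof}
For large $C$, the hypothesis forces $\delta\le\varrho$ and makes $k$ large. We work with indices in $[k/2,k]$, where Lemma~\ref{damp} applies.

Put $F_i=\ip{u_i}{\gamma_i}-i\nu^2$. By \eqref{n} and $\ip{n_{i+1}}{\Delta x_{i+1}}\ge0$,
\[
\Delta F_i=\ip{\Delta u_i}{\gamma_i}-\nu^2-\ip{G^*u_{i+1}}{\Delta x_{i+1}}\le\ip{\Delta u_i}{\gamma_i}-\nu^2-\|\Delta x_{i+1}\|^2.
\]
Here $\Delta u_i=2\gamma_i-\gamma_{i-1}$, and polarization gives $\ip{\gamma_{i-1}}{\gamma_i}\ge\nu^2-\frac12\|G\Delta x_i\|^2$. With \eqref{Gdx}, this yields
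\begin{equation}\label{vir}
\|\Delta x_{i+1}\|^2\le2S_i+O(D_i)-\Delta F_i.
\end{equation}
By \eqref{sum},
\[
F_i=\nu\sum_{r<i}\phi_r+\nu\phi_{i-1}+\ip{u_i-iv}{\gamma_i-v}+i\nu\phi_i=\nu\sum_{r<i}\phi_r+O(\sqrt{R_i}),
\]
where we used Lemma~\ref{energy} and $\phi_{i-1}\le\phi_i+\|\Delta x_i\|$. Hence $F_j-F_{j+\ell}\lesssim\sqrt{R_j}$.

Now sum over $j\le i<j+\ell$. By \eqref{RS}, \eqref{vir} and $\|\Delta x_i\|^2\le2\|\Delta x_{i+1}\|^2+O(D_i)$,
\[
\ell R_{j+\ell}\le\sum_iR_i\lesssim\sum_iS_i+\sqrt{R_j}.
\]
Apply Lemma~\ref{damp}, with $\sum_iD_i\le R_j$, $\sum_i\phi_i\le4$ and $\sum_i\nu\phi_i\le2/j$. For $k/2\le j<j+\ell\le k$ we get
\[
\ell R_{j+\ell}\le C_1\big(\Gamma_kR_j+\sqrt{R_j}+1/j\big).
\]
As $\ell\le j$, Young's inequality shows that
\begin{equation}\label{contr}
R_{j+\ell}\le R_j/8+C_2/\ell^2\qquad\text{whenever }\ell\ge16C_1\Gamma_k.
\end{equation}
Going backwards from $k$, use $N=\lceil\log_2k\rceil$ consecutive windows of lengths $\lceil16C_1\Gamma_k+2^{-r-3}k\rceil$, $0\le r<N$. By hypothesis their total length is at most $k/2$. Thus \eqref{contr} gives
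\[
R_k\le16\cdot8^{-N}+C_2k^{-2}\sum_{r\ge0}8^{-r}4^{r+3}\lesssim k^{-2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{round}
The following hold.
\begin{enumerate}
\item If $\varrho\ge C\delta\log(1/\delta)$, then $\Delta u_k$ certifies for all $k\ge C\delta^{-2}$.
\item If $\varrho^2\ge C\delta\log(1/\delta)$, then $u_k$ certifies for all $k\ge C\delta^{-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $k=\lceil C'\delta^{-2}\rceil$ in (i) and $k=\lceil C'\delta^{-1}\rceil$ in (ii), with $C'$ large. For large $C$, Theorem~\ref{fast} applies at this index, and the relevant inequality in \eqref{tests} holds. It persists at later indices because $R_k$ is nonincreasing.
\end{proof}

\section{Lower bounds for thin ellipsoids}\label{s4}

From now on, $o(1)$ refers to $\delta\to0$ with all constants fixed. It is uniform in the indices under discussion. Each iterate depends continuously on the data, also at degenerate data, because $h=\vartheta/\|\lin\|$.

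\subsection{Two tools}

All our examples are built from instances, possibly with singular matrices, for which some unit vector $\e$ satisfies
\begin{equation}\label{pos}
\boxed{-\delta\e\in P\subseteq\{\ip\e\cdot\le-\delta\},\qquad0\in P'\subseteq\{\ip\e\cdot\ge0\}.}
\end{equation}

\begin{lemma}\label{position}
Under \eqref{pos}, the following hold for $k\ge1$.
\begin{enumerate}
\item $v=h\delta(\delta,0,\e)/(1+\delta^2)$. Hence $w_k=kh\delta\e/(1+\delta^2)+O(1)$.
\item For $k\ge2$ we have $\ip\e{w_k}\gtrsim k\delta-\ip\e{g(x_2)}$, and $\ip\e{g(x_2)}\le0$.
\item If $\max_{E_i}\ip{w_k}\cdot<\max_P\ip{w_k}\cdot-Ck^{-1/2}$, then block $i$ of $x_{k+1}$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The stated vector is polar to the generators \eqref{gen}. Subtracting it from $a$ leaves $h(1,0,-\delta\e)/(1+\delta^2)+h(0,1,0)$, which lies in $G(\CC)$ and is orthogonal to it.

(ii): We have $-\ip\e{g(x_j)}\ge\delta\sum_i\lambda_{i,j}\ge0$. Now use \eqref{sum}, $\lambda_{i,2}=h^2$ and Lemma~\ref{energy}(iv).

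(iii): Let $(n^0,m)$ be block $i$ of $n_k$. By \eqref{n},
\[
n^0+\|m\|=h\big(s_k+\max_{E_i}\ip{w_k}\cdot\big)+O(k^{-1/2}).
\]
The left side is nonpositive for every $i$. Under the hypothesis it is therefore negative for the given $i$. That block of $n_k$ is then interior to $-Q$, and complementarity finishes the proof.
\end{proof}

The rotation of PDHG on linear problems is well known; see, e.g., \cite{LL}. Slow rotations also underlie the lower bounds in \cite{DY}. We use the following formula, which is checked by substitution.

\begin{lemma}\label{osc}
Let $0<\theta<\pi/2$, $\xi^+=\xi+\eta\sin\theta$ and $\eta^+=\eta-(2\xi^+-\xi)\sin\theta$. Then the \emph{amplitude} $\zeta=\xi+\eta\sin\theta+\mathrm i\eta\cos\theta$ satisfies $\zeta^+=\chi\zeta$, where $\chi=e^{-\mathrm i\theta}\cos\theta$. Moreover, $|\chi-1|=\sin\theta$.
\end{lemma}

\subsection{Three ellipsoids in dimension five}

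\begin{theorem}\label{thin}
For every small $\delta$ and each statement below, there are three ellipsoids in $\RR^5$, with invertible matrices, gap $\delta$ and $\|\lin\|\le3$, for which that statement holds.
\begin{enumerate}
\item $\Delta u_k$ fails for every $k\le c\delta^{-4}$.
\item $u_k$ fails for every $k\le c\delta^{-4/3}$.
\item $U_k$ fails for every $k\le c\delta^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with flat ellipsoids. Let $\Pi$ be the projection onto the span of $\e_1,\e_2$, and set
\begin{align*}
\bc_1&=\tfrac\omega8\e_1-\delta\e_5,&A_1&=\operatorname{diag}(\omega,\omega_*,0,0,0),\\
\bc_2&=-\eps\e_2-\e_3-\delta\e_5,&A_2&=2\eps\Pi,\\
\bd_1&=\tfrac12\sqrt\delta\,\e_4,&B_1&=\sqrt\delta\,\e_4\e_4^{\mathsf T}.
\end{align*}
Here $\omega$ is $\Lambda\delta^2$, $\delta^{2/3}$ or $\delta$ in cases (i), (ii) or (iii). The number $\omega_*$ is the smaller singular value of the first two columns of
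\[
H=\begin{pmatrix}1&0&0\\\omega/8&\omega&0\\0&0&\omega_*\\-\delta&0&0\end{pmatrix}.
\]
These columns have Gram determinant $\omega^2(1+\delta^2)$, so $\omega_*/\omega\to1$. We choose a small $\eps$, a large index $K$ and a large $\Lambda$, in this order and independently of $\delta$. The ellipsoid $E_1$ carries a slow rotation, $E_2$ sets its phase and obstructs the differences, and $E_1'$ prevents early success.

Condition \eqref{pos} holds with $\e=\e_5$, and $\|\lin\|<3$. Also $|\Delta w_k^{(5)}|\lesssim\delta$, because $x_k$ is bounded. The set $P-P'+\delta\e_5$ contains $\frac\omega2\Pi\mathbb B$, the points $\pm\frac12\sqrt\delta\,\e_4$, and $-\e_3+\eps\Pi\mathbb B$. Hence $\ip w\cdot$ takes both signs on $P-P'$, which implies failure, in each of the cases
\begin{gather}
\sqrt\delta\,|w^{(4)}|>2\delta|w^{(5)}|,\label{F1}\\
\omega\|\Pi w\|>2\delta|w^{(5)}|,\label{F2}\\
w^{(3)}=0\quad\text{and}\quad\eps\|\Pi w\|>\delta|w^{(5)}|.\label{F3}
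\end{gather}
The $w$-parts of $\Delta u_0,u_0,u_1,U_0,U_1$ vanish for every instance, so we disregard these terms.

\textsc{Claim 1:} For fixed $K$ and small $\delta$, all remaining terms with index at most $K$ satisfy \eqref{F1}.

At $\delta=0$, the pair $(\mu_k-1,t_k)$ follows Lemma~\ref{osc} from $(-1,0)$, with $\sin\theta_0=h$. Indeed, that recursion gives $\mu_{k+1}=1-\cos^k\theta_0\cos k\theta_0\ge0$, so the projection does nothing. It also gives
\[
2\mu_{k+1}-\mu_k=1-\cos^{k-1}\theta_0\cos((k+1)\theta_0)>0\qquad(k\ge1).
\]
For small $\delta$ and $k\le K$, continuity gives $\Delta w_k^{(4)}=\frac h2\sqrt\delta\,(2\mu_{k+1}-\mu_k+o(1))$. So the left side of \eqref{F1} has order $\delta$ and the right side is $O(\delta^2)$, with constants depending on $K$.

\textsc{Claim 2:} There is $K_1$, independent of small $\eps$ and $\delta$, such that block $2$ of $x_k$ vanishes for $k\ge K_1$. Moreover, $w_{K_1}^{(1)}=O(\eps^3)$ and $\kappa:=w_{K_1}^{(2)}\asymp\eps$.

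For $k\ge2$, \eqref{sum} and Lemma~\ref{position}(i) give $h^3\le w_k^{(3)}\lesssim1$ and $\|\Pi w_k\|\lesssim1$. Therefore
\[
\max_{E_1}\ip{w_k}\cdot-\max_{E_2}\ip{w_k}\cdot\ge h^3-O(\eps)\ge h^3/2,
\]
and Lemma~\ref{position}(iii) supplies $K_1$. Projection onto $Q$ multiplies the vector part by a number in $[0,1]$. Hence, for $k\le K_1$, we have $\Pi w_k=O(\eps)$ and $p_{2,k}=O(\eps^2)$. Once $\omega\le\eps^3$, \eqref{sum} yields $\Pi w_{K_1}=\eps w_{K_1}^{(3)}\e_2+O(\eps^3)$, as required.

\textsc{Claim 3:} Fix a small $\eps$. There is $c_1>0$, independent of $\Lambda$, such that for large $K$ and small $\delta$,
\begin{equation}\label{rot}
\|\Pi w_k\|\ge c_1\quad\text{and}\quad\|\Pi\Delta w_k\|\ge c_1\omega\qquad(K\le k\le\omega^{-2}).
\end{equation}

Take $K\ge K_1$. Then $p_{1,K}=o(1)$ and $\Pi w_K=\Pi w_{K_1}+o(1)$. Choose $\bar x$ with first block $(1,-\e_1/8)/(1+\delta^2)$ and second block zero. Note that $G^*v=0$. As long as block $1$ remains interior to $Q$, the coordinates $(\lambda_1,p_1^{(1)},p_1^{(2)})$ and $(s,w^{(1)},w^{(2)},w^{(5)})$ of $z_k-(\bar x,kv)$ follow \eqref{it} with matrix $hH$, without projection and without constant term.

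The singular values of $H$ are $1+o(1),\omega_*,\omega_*$. Its right singular vectors can be taken within $O(\omega^2)$ of the coordinate vectors. The $\Pi w$-parts of the corresponding left singular vectors are then $O(\omega)$, $(1+o(1))\e_1$ and $\e_2$. The kernel of $H^*$ has zero $\Pi w$-part. The last two modes obey Lemma~\ref{osc} with $\sin\theta=h\omega_*$, and their amplitudes at time $K$ are
\[
\zeta_1=\tfrac18+\mathrm i\,O(\eps^3)+o(1),\qquad\zeta_2=\mathrm i\kappa+o(1).
\]
Amplitudes do not grow, so in this regime $\|p_{1,k}\|\le\frac14+O(\eps)+o(1)\le\frac12$. In the next step, $\|p_{1,k+1}\|\le\frac12+O(\omega)$, while $\lambda_{1,k+1}\ge\frac34$ by Lemma~\ref{energy}(iv). By induction, the regime lasts forever.

The real-linear map $\Phi(Z)=(\operatorname{Im}\zeta_1Z,\operatorname{Im}\zeta_2Z)$ has bounded entries and determinant of order $\eps$. Thus $\|\Phi(Z)\|\gtrsim\eps|Z|$. Up to a diagonal factor $\mathrm{Id}+o(1)$, the two slow modes contribute $\Phi(\chi^{k-K})$ to $\Pi w_k$ and $\Phi((\chi-1)\chi^{k-K})$ to $\Pi\Delta w_k$. By Lemma~\ref{energy}, the remaining mode contributes $O(\omega)$ and $O(\omega K^{-1/2})$, respectively. Since $|\chi|^{k-K}\ge\frac12$ for $k\le\omega^{-2}$, and $|\chi-1|=h\omega_*$, we obtain \eqref{rot} for large $K$.

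We now treat the indices $k\ge K$. In case (i), $\Delta w_k^{(3)}=0$ by Claim~2. For large $\Lambda$, \eqref{rot} gives \eqref{F3} for $\Delta w_k$ up to $k=\Lambda^{-2}\delta^{-4}$. In case (ii), $|w_k^{(5)}|\lesssim k\delta$, so \eqref{rot} gives \eqref{F2} for $k\le c\delta^{-4/3}$.

In case (iii), $|\Delta w_j^{(2)}|\lesssim\delta$ for $j\ge K_1$, so $w_j^{(2)}\ge\kappa/2$ for $K_1\le j\le c/\delta$. If $K$ is large, then $\sum_{j\le k}w_j^{(2)}\ge\kappa k/4$ for $K\le k\le c/\delta$. Since $|\sum_{j\le k}w_j^{(5)}|\lesssim k^2\delta$, condition \eqref{F2} holds after decreasing $c$.

Finally, add $\iota\,\mathrm{Id}$ to $A_1,A_2,B_1$, with $\iota>0$. This enlarges the ellipsoids. By the intermediate value theorem, translating the first family along $-\e_5$ by at most $2\iota$ restores the gap $\delta$. Taking both signs on $P-P'$ is an open condition, and only finitely many iterates are involved. All the failures therefore persist for small $\iota$.
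\end{proof}

\section{Lower bounds for discs}\label{s5}

In this section,
\[
\boxed{d=2,\qquad I=\{1,2,3\},\qquad J=\{1\},\qquad A_i=B_1=\rho\,\mathrm{Id},\qquad\bd_1=(0,\rho).}
\]
Both examples satisfy \eqref{pos} with $\e=\e_2$, and the Frobenius norm of $\lin$ is less than $3$. Write $w_k=(\alpha_k,\beta_k)$ and $\ell_{i,k}=\lambda_{i,k}+p_{i,k}^{(2)}\ge0$. Pairing block $i$ of \eqref{n} with $(1,\e_2)\in Q$ gives
\begin{equation}\label{ell}
\Delta\ell_{i,k}=h(s_k+\ip{\bc_i}{w_k}+\rho\beta_k)+r_{i,k},\qquad r_{i,k}\ge0.
\end{equation}

\begin{lemma}\label{disc}
Suppose that $h\rho\beta_k>2\|\Delta x_k\|$. Let $m=h\rho w_k-\Delta p_{i,k}$, and suppose that $|m^{(1)}|\le T m^{(2)}$. Then
\[
|p_{i,k+1}^{(1)}|\lesssim T,\qquad|\ell_{i,k+1}-2\lambda_{i,k+1}|\lesssim T^2,
\]
and $r_{i,k}\lesssim\rho\beta_kT^2$ if $\lambda_{i,k+1}>0$. The first estimate applies likewise to the block $(\mu,q)$.
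\end{lemma}
\begin{proof}
The vector part of block $i$ of $n_k$ is $m$, and $m^{(2)}\asymp\rho\beta_k>0$. Complementarity forces $p_{i,k+1}=\lambda_{i,k+1}m/\|m\|$, which gives the first two estimates. If $\lambda_{i,k+1}>0$, the scalar part is $-\|m\|$. Then $r_{i,k}=\|m\|-m^{(2)}\le m^{(2)}T^2/2$.
\end{proof}

\subsection{Discs of fixed radius}

Here two discs almost coincide. Weight passes slowly from one to the other, and the differences are disturbed when the transfer ends.

\begin{theorem}\label{large}
For every small $\delta$ and each statement below, there are four discs of radius $\frac12$, with gap $\delta$ and $\|\lin\|\le3$, for which that statement holds.
\begin{enumerate}
\item Some $u_k$ with $k\ge c\delta^{-1}$ fails, and some $U_k$ with $k\ge c\delta^{-1}$ fails.
\item Some $\Delta u_k$ with $k\ge c\delta^{-2}$ fails.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta^3\le\eps\le20\delta$, and set
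\[
\bc_1=(\tfrac12,-\tfrac12-\delta),\qquad\bc_2=(-\tfrac12,-\tfrac12-\delta),\qquad\bc_3=\bc_1-\eps\e_2.
\]
Since $(\pm\frac12,-\delta)\in P$ and $0\in P'$,
\begin{equation}\label{cone}
\text{every separating normal $(\alpha,\beta)$ satisfies }|\alpha|<2\delta|\beta|.
\end{equation}
Lemma~\ref{position} gives $\beta_k\asymp1+k\delta$ for $k\ge2$. Put $k_1=\lceil\delta^{-1/2}\rceil$. We work in the range $k_1-1\le k\le\delta^{-3}$, where $R_k\lesssim k^{-2}$ by Theorem~\ref{fast}. With $Z_k=\ell_{1,k}-\ell_{3,k}$, equation \eqref{ell} gives
\begin{equation}\label{diffs}
\Delta\ell_{1,k}-\Delta\ell_{2,k}=h\alpha_k+r_{1,k}-r_{2,k},\qquad\Delta Z_k=h\eps\beta_k+r_{1,k}-r_{3,k}.
\end{equation}
We may choose $\bar x$ with blocks $1$ and $2$ equal to $(1,\e_2)/(2+2\delta^2)$. Then $r_{1,k}+r_{2,k}\lesssim\psi_k\lesssim1/k$, so $|\alpha_k|\lesssim1/k$. Thus Lemma~\ref{disc} applies with $T=C/(k\beta_k)$. In particular, $r_{i,k}\lesssim k^{-2}$ whenever $\lambda_{i,k+1}>0$.

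Put $X_k=\ell_{1,k}+\ell_{3,k}-\ell_{2,k}$. For $k\ge k_1$, the first coordinate of $g(x_k)$ is $X_k/4+O(1/(k\beta_k))$. From $\gamma_{k-1}-v=O(1/k)$ and \eqref{it} we obtain
\begin{equation}\label{bal}
\sum_i\ell_{i,k}=\frac2{1+\delta^2}+O\Big(\frac1k\Big),\quad X_k=O\Big(\frac1k\Big),\quad\Delta\alpha_k=-\frac h4(2X_{k+1}-X_k)+O\Big(\frac1{k\beta_k}\Big).
\end{equation}
Hence $\ell_{2,k}$ and $\ell_{1,k}+\ell_{3,k}$ both equal $1+o(1)$.

Nonexpansiveness of $P_Q$ gives $|Z_{k_1}|\lesssim\eps\sum_{j<k_1}\beta_j=o(1)$. Let $K$ be the first index after $k_1$ at which $\lambda_1$ or $\lambda_3$ vanishes. By \eqref{diffs}, $Z_k=h\eps\sum_{j<k}\beta_j+o(1)$ before time $K$. As $Z_k$ is bounded, $K$ exists and $K\lesssim\delta^{-2}$. The formula extends to $k=K$, since $\Delta Z_{K-1}=o(1)$. Thus $Z_K\ge-o(1)$, and the vanishing block is the third. We conclude that
\begin{equation}\label{hit}
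\ell_{3,K}=0,\qquad h\eps\sum_{j<K}\beta_j=1+o(1),\qquad\eps K(1+K\delta)\asymp1.
\end{equation}

(i): Take $\eps=20\delta$, and let $K'$ be the first index after $k_1$ with $Z_{K'}\ge\frac12$. Then $K'\gtrsim1/\delta$. Since $\ell_{1,k}-\ell_{2,k}=(Z_k-1)/2+o(1)$, \eqref{diffs} and \eqref{hit} give
\[
h\sum_{K'\le j<K}\alpha_j=\tfrac14+o(1),\qquad2\delta h\sum_{j<K}\beta_j=\tfrac1{10}+o(1).
\]
By \eqref{cone}, some $u_j$ with $K'\le j<K$ fails. Since $\frac14>\frac2{10}$, so does one of $U_{K'-1}$ and $U_{K-1}$.

(ii): Take $\eps=4^N\delta^3$, with $N$ a large fixed integer. The implicit constants below do not depend on $N$, provided that $\delta$ is small enough for the given $N$. By \eqref{hit},
\[
K\asymp2^{-N}\delta^{-2},\qquad\beta_K\to\infty,\qquad V:=h\eps\beta_K\asymp1/K.
\]
Suppose that no $\Delta u_j$ with $K-2N\le j\le K$ fails. For these $j$, \eqref{cone} gives $|\Delta\alpha_j|\lesssim\delta^2\lesssim2^{-N}V$. By \eqref{bal}, $2X_{j+1}-X_j=O(2^{-N}V)$ and $X_{K-2N}=O(V)$. Consequently, for $K-N\le j\le K$,
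\[
\Delta X_j=O(2^{-N}V),\qquad\alpha_j=\alpha_K+O(N2^{-N}V).
\]
The weights $\lambda_1,\lambda_2$ are close to $\frac12$ here. So \eqref{diffs} gives $\Delta X_j=h\alpha_j+\Delta\ell_{3,j}+o(V)$, and therefore
\[
\Delta\ell_{3,j}=-h\alpha_K+O(N2^{-N}V).
\]
But $\Delta\ell_{3,K-1}\le0\le\Delta\ell_{3,K}$, because $\ell_{3,K}=0$. It follows that $\alpha_j$ and $\Delta\ell_{3,j}$ are both $O(N2^{-N}V)$.

For $K-N\le j\le K-2$ we also have $\Delta Z_j=V+o(V)$. Hence $\Delta\ell_{1,j}$ and $\Delta\ell_{2,j}$ both equal $V+O(N2^{-N}V)$. Over these steps, $\sum_i\ell_i$ increases by $(N-1)(2+O(N2^{-N}))V$. By \eqref{bal}, it changes by $O(V)$. This is a contradiction for large $N$.
\end{proof}

\subsection{Discs slightly smaller than the gap}

The next result shows that the hypothesis of Corollary~\ref{round}(i) is optimal up to a factor of order $\log^2(1/\delta)$.

\begin{theorem}\label{small}
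There is $\eps>0$, depending only on $\vartheta$, with the following property. For every small $\delta$, there are four discs of radius $\rho=\eps\delta/\log(1/\delta)$, with gap $\delta$ and $\|\lin\|\le3$, such that $\Delta u_k$ fails for some $k\ge c\delta^{-4}$.
\end{theorem}
\begin{proof}
Set
\[
\bc_1=(\omega,-\delta-\rho),\qquad\bc_2=(-\omega,-\delta-\rho),\qquad\bc_3=(-1,-5\delta-\rho).
\]
When $\delta=\rho=\omega=0$, the variables $(\lambda,s,\alpha)$ perform PDHG for the feasible system $\lambda\ge0$, $\sum\lambda_i=1$, $-\lambda_3=0$. They converge to a fixed point \cite[Theorem~1]{CP}. By symmetry and complementarity, it has the form $((\frac12,\frac12,0),0,\kappa)$. Equation \eqref{sum} gives $\kappa\ge h^3$. Applying \eqref{two} to this subsystem and its fixed point $((\frac12,\frac12,0),0,0)$ gives $\kappa\le1/\sqrt2$.

Take $\omega=6\delta^2/\kappa$ and $\sin\theta=h\omega$. Choose $c_2$ such that $\cos^k\theta\ge0.99$ for $k\le K_*:=c_2\delta^{-4}$. The implicit constants below do not depend on $\eps$.

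\textsc{Claim 1:} For $k\ge3$, in every block, the vector $\hat p=p_k+h\rho w_k$ satisfies $|\hat p^{(1)}|\le C\hat p^{(2)}/(k\delta)$.

Projection onto $Q$ multiplies the vector part by a number in $[0,1]$. Hence $\hat p=\sum_{j\le k}\pi_jw_j$ with $0\le\pi_0\le\dots\le\pi_k$. By Lemma~\ref{position}, $|\alpha_j|\lesssim1$ and $\beta_j\ge c(j-1)\delta$. Chebyshev's sum inequality gives $\sum\pi_j(j-1)\ge(k/2-1)\sum\pi_j$, and the claim follows.

Both $p_{k+1}$ and the vector $m$ of Lemma~\ref{disc} are nonnegative multiples of $\hat p$. Since $x_k$ is bounded, every block, including $(\mu,q)$, satisfies
\begin{equation}\label{err1}
\rho\sum_{k\le K_*+1}|p_k^{(1)}|\lesssim(\rho/\delta)\log(1/\delta)=\eps.
\end{equation}
Put $k_1=\lceil\delta^{-3/2}\rceil$. For $k\ge k_1-1$ we have $\beta_k\asymp k\delta$ and $k^{-1/2}=o(\rho\beta_k)$. So Lemma~\ref{disc} applies with $T_k=C/(k\delta)$, and
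\begin{equation}\label{err2}
\sum_{k_1-1\le k\le K_*}(\rho\beta_k+\omega)T_k^2\lesssim\eps.
\end{equation}

\textsc{Claim 2:} If $\eps$ is small, there is $K_0$, independent of small $\delta$, such that for $K_0\le k\le K_*$ block $3$ of $x_k$ vanishes and
\begin{equation}\label{cos}
\alpha_k=\kappa\cos^k\theta\cos k\theta+O(\eps).
\end{equation}

By Lemma~\ref{position}(i), $4\delta\beta_k=(\frac23+o(1))\kappa k\theta+o(1)$. Thus \eqref{cos} implies
\[
\ip{\bc_1-\bc_3}{w_k}=(1+\omega)\alpha_k+4\delta\beta_k\ge\kappa/50.
\]
To see this, use $\cos k\theta\ge1-2k\theta/\pi$ if $k\theta\le\pi/2$, and $\pi/3-1>1/25$ otherwise. By Lemma~\ref{position}(iii), the validity of \eqref{cos} at a large index $k$ makes block $3$ of $x_{k+1}$ vanish.

We argue by induction. For a large fixed $K_0$, continuity gives \eqref{cos} at $K_0-1$ and $K_0$. While block $3$ vanishes and $k\le k_1$, \eqref{err1} and $\omega k_1=o(1)$ give $\alpha_k=\kappa+O(\eps)$. This proves the claim up to $k_1$.

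Let $\xi_k=(\ell_{1,k}-\ell_{2,k})/2$. Nonexpansiveness of $P_Q$ gives $|\xi_{k_1}|\lesssim\omega k_1=o(1)$. Beyond $k_1$, suppose that block $3$ vanishes and $\lambda_1,\lambda_2$ are positive up to the current step. By \eqref{it}, \eqref{ell} and Lemma~\ref{disc}, the pair $(\xi_k,\alpha_k)$ then follows the recursion of Lemma~\ref{osc} with additive errors. Their absolute values sum to $O(\eps)$ by \eqref{err1} and \eqref{err2}. Since $|\chi|\le1$ and $\chi^{k_1}=1+o(1)$, the amplitude at time $k$ is $\mathrm i\kappa\chi^k+O(\eps)$.

This gives \eqref{cos} and $|\lambda_{1,k}-\lambda_{2,k}|\le1/\sqrt2+O(\eps)$. As $\lambda_{1,k}+\lambda_{2,k}=1+o(1)$ and $\Delta x_k=o(1)$, both weights remain positive at the next step. The claim is proved.

Finally, choose indices $k'<k''$ in $[K_*/2,K_*]$, within one period, whose phases $k'\theta,k''\theta$ are $\pi/3+o(1)$ and $2\pi/3+o(1)$ modulo $2\pi$. Between them, $\alpha$ decreases by at least $0.99\kappa-O(\eps)$. Meanwhile $5\delta\beta$ increases by $5\pi\kappa/18+o(1)<0.88\kappa$. For small $\eps$, some $k\in[k',k'')$ therefore has $\Delta\alpha_k+5\delta\Delta\beta_k<0$. Also $\Delta\beta_k=h\delta+O(\delta^2)>0$ by Lemma~\ref{energy}. So $\ip{\Delta w_k}\cdot$ is positive at $(-1,-5\delta)\in P$, negative at $(0,-\delta)\in P$, and zero at $0\in P'$. Hence $\Delta u_k$ fails.
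\end{proof}

\section{Conclusion}

The three standard estimates of the infimal displacement vector have the same limit, but for arbitrary ellipsoids their worst-case separation times have the distinct exponents $4$, $4/3$ and $1$. Plain averaging already gives PDHG the order proved for averaged FISTA in \cite{HV}. With curvature bounded as in the second row of our table, the last iterate achieves that order too.

Some questions remain. The lower bounds for discs concern the settling time, and the first success may come earlier. We have not determined the behaviour of the differences for $\varrho$ between $\delta/\log(1/\delta)$ and $\delta\log(1/\delta)$, nor the sharp dependence on the number of ellipsoids. Restarts and adaptive step sizes lie outside our analysis.

\appendix
\section{Proof of Lemma~\ref{damp}}\label{app}

By Lemma~\ref{energy}(iv), $x_{k+1}$ has blocks $(\lambda_i,p_i)$ and $(\mu_j,q_j)$ with $\lambda_i,\mu_j\ge1/(2L^2)$. Put
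\[
\pi=p_i/\lambda_i,\qquad p=\bc_i+A_i\pi\in P,\qquad p'=\bd_j-B_jq_j/\mu_j\in P'.
\]
We show that both $\gamma_k$ and $v$ are close to the subspace
\[
W=\big\{(-\ip pw,\ip{p'}w,w):A_i^*w\in\RR\pi\big\},
\]
which has dimension at most one.

For a vector $n$ whose corresponding blocks are $(n^0,m)$ and $(\hat n^0,\hat m)$, define the seminorm
\[
\mathcal N(n)=\|m+n^0\pi\|/\varsigma_i+|n^0+\ip m\pi|+|\hat n^0+\ip{\hat m}{q_j}/\mu_j|.
\]
If $n=\lin^*(s,t,w)$, the first term bounds the distance from $w$ to $\RR(A_i^*)^{-1}\pi$. The other two are $|s+\ip pw|$ and $|t-\ip{p'}w|$. Hence
\begin{equation}\label{semi}
\dist(u,W)\lesssim\mathcal N(G^*u)\ \text{ for all }u,\qquad\mathcal N(n)\lesssim\|n\|/\varrho\ \text{ for all }n.
\end{equation}

Now let $n\in-\CC$ and $\eps=|\ip{x_{k+1}}n|$. All blocks contribute to this inner product with the same sign, so the last two terms of $\mathcal N(n)$ are $O(\eps)$. Since $\|m\|\le-n^0$ and $\|\pi\|\le1$,
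\[
\|m+n^0\pi\|^2\le2|n^0|\,|n^0+\ip m\pi|,\qquad|n^0|\le\|m\|+O(\eps).
\]
It follows that
\begin{equation}\label{comp}
\mathcal N(n)^2\lesssim\|m\|\eps/\varsigma_i^2+\eps^2/\varrho^2.
\end{equation}

We apply \eqref{comp} three times. For $n=n_k$, it gives $\mathcal N(n_k)=0$. For $n=n_{k+1}$, we have $\eps\le D_k\le16$ and $\|m\|\lesssim\|A_i\|k\delta+1$, by \eqref{n} and Lemma~\ref{energy}. Thus $\mathcal N(n_{k+1})^2\lesssim\Gamma_kD_k$. Since $G^*\Delta u_k=n_{k+1}-n_k+\Delta^2x_k$, estimates \eqref{semi} and \eqref{Gdx} yield
\[
\dist(\gamma_k,W)^2\lesssim\Gamma_kD_k.
\]
For $n=G^*v/\nu$, we have $\eps=\phi_k$ and $\|m\|\le\|A_i\|$. Therefore
\[
\dist(v/\nu,W)^2\lesssim\min\{1,\phi_k/\varrho+\phi_k^2/\varrho^2\}\lesssim\phi_k/\varrho.
\]

Because $\dim W\le1$, every $\xi\in W$ satisfies $\dist(\xi,\RR v)=\|\xi\|\dist(v/\nu,W)$. Take for $\xi$ the projection of $\gamma_k$ onto $W$. Using $\|\gamma_k\|^2\le\nu^2+R_k$, we get
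\[
\dist(\gamma_k,\RR v)^2\lesssim\Gamma_kD_k+(\nu^2+R_k)\phi_k/\varrho.
\]
Finally, $\ip{\gamma_k}v/\nu=\nu+\phi_k$, so $S_k=\dist(\gamma_k,\RR v)^2+2\nu\phi_k+\phi_k^2$. The lemma follows from $\nu\le\delta\le\varrho$ and $\phi_k\le\sqrt{R_k}$.\qed

\end{document}
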